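# Who Said No? Reciprocal Recommendation at Near-Linear Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reciprocal recommender looks for pairs of users who like each other, and it hears the two opinions separately. We show that knowing which side declined can reduce the cost of learning from $n^{3/2}$ rounds to nearly $n$, where $n$ is the number of users per side. We work in the sequential model of Vitale, Parotsidis and Gentile and introduce the *fidelity* of a preference profile. When the fidelity is bounded, a polynomial-time matchmaker uncovers a $1-\epsilon$ fraction of the matches of an omniscient one, up to an additive $n\,\mathrm{polylog}(n)$, for any given horizon. The guarantee is robust to perturbations, and it covers markets where match/no-match feedback is useless until round $n^{3/2}$. It also yields a dichotomy: for any two hereditary preference models, one per side, the cost of learning is either $n\,\mathrm{polylog}(n)$ or $\Omega(n^{3/2})$.

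## 1 Introduction

On dating and recruiting platforms, a recommendation succeeds only if both parties accept it. Likes may be plentiful while matches are rare, because users often like people who do not like them back. A failed introduction can still be informative. If Ada declines Ben, he may be aiming too high. If Ben declines Ada, he may be aiming too low. A system that records only "no match" loses this distinction.

Vitale, Parotsidis and Gentile [1] gave the problem a learning-theoretic formulation, and asked when a learner can keep pace with a matchmaker who knows all preferences. Their algorithm SMILE uncovers a constant fraction of the $M$ matches when users form few clusters. Their guarantee assumes that the omniscient matchmaker has time to uncover all $M$ matches, and that the horizon $T$ is $\omega(n^3\log n/M)$. Since $T\ge M$, this forces $T=\omega(n^{3/2}\sqrt{\log n})$: every user must log in more than $\sqrt n$ times. They also observed that their task seems to differ from matrix completion, since it seeks the common ones of two separately observed matrices.

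We show that this difference determines whether the $n^{3/2}$ barrier can be broken. Section 3 exhibits two markets with the *same* matches, one of which cannot be learned before round $n^{3/2}$. Section 4 gives an algorithm that learns the other after polylogarithmically many logins per user. The algorithm covers every market of bounded fidelity, including all threshold preferences and many non-transitive ones. Its guarantee is near-optimal rather than constant-factor, and it does not require that all matches can be uncovered. We then deduce the dichotomy and give lower bounds in terms of our parameters. Proofs are in the appendix.

## 2 Preliminaries

We use the protocol of [1]. The user set is $V=B\cup G$, with $n$ boys and $n$ girls. For users $u,v$ on opposite sides, $\sigma(u,v)=+1$ means that $u$ likes $v$, and $\sigma(u,v)=-1$ that $u$ dislikes $v$. A *match* is a pair $(b,g)$ who like each other. We write $\mathcal M$ for the set of matches, $M=|\mathcal M|$, and $\mathcal M[W]$ for the matches inside $W\subseteq V$.

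There are $T\le n^2$ rounds, and $T$ is known. In each round a uniformly random boy logs in, is shown a girl chosen by the matchmaker, and reveals his opinion of her. Then a uniformly random girl does the same. A match is *uncovered* once both of its opinions have been revealed. The number uncovered by matchmaker $\mathcal A$ is $M_T(\mathcal A)$.

We put $\ell=\lceil\log_2 n\rceil$ and take $n$ large. "W.h.p." means with probability $1-O(1/n)$. To *test* a pair is to ask for both opinions.

A *sweep* is a block of $4n\ell$ rounds. W.h.p., everybody logs in during each of the first $n$ sweeps. A batch of questions with at most $j$ questions per user therefore takes $j$ sweeps.

A *rectangle* is a set $A\times A'$ with $A\subseteq B$ and $A'\subseteq G$. Given an integer $q\ge1$, it is *thin* if $\min(|A|,|A'|)\le\max(|A|,|A'|)/q$.

## 3 The Omniscient Benchmark and a Limitation

Let $M_T^*\le T$ be the largest number of matches that can be uncovered with advance knowledge of $\sigma$ and of all logins. Let user $u$ have $\deg u$ matches and $N_u$ logins. Showing users their matches in any order gives

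$$M_T^*\ge M-\sum_{u}(\deg u-N_u)^+ .\tag{1}$$

Give every user an independent uniform label in $\{1,\dots,C\}$, where $C=\lceil n^2/T\rceil$, and consider two markets.

- In the *blind market*, boys like exactly the girls with their own label, and girls like all boys.
- In the *ladder market*, every user likes exactly those whose label is at least their own.

In both, the matches are the pairs with equal labels. The ladder is the class structure that arises in the equilibrium model of Burdett and Coles [5].

**Theorem 1.** *Let $n\log^2n\le T=o(n^{3/2})$. In both markets $\mathbb E M_T^*=(1-o(1))T$. In the blind market, every matchmaker has*
$$\mathbb E M_T(\mathcal A)=O(T^3/n^3)=o(T).$$
*The same bound holds in the ladder market for every matchmaker that is told only whether each recommended pair is a match.*

We will see that the ladder market is easy under the actual feedback. So the difficulty of a market cannot be read from its matches alone.

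## 4 A model based on faithful couples

**Definition 1.** Matches $(b_1,g_1),\dots,(b_k,g_k)$ are *faithful* if either $b_i$ dislikes $g_j$ for all $i\ne j$, or $g_i$ dislikes $b_j$ for all $i\neq j$. The *fidelity* of $\sigma$ is the largest size of a faithful set.

A profile $\sigma^0$ is *within radius $\rho$* of $\sigma$ if, for each user, at most $\rho$ of the opinions that user receives differ between the two. We let $k_\rho$ be the least integer $k\ge1$ such that some profile within radius $\rho$ has fidelity at most $k$.

Here are three examples.

- *Thresholds.* Each user has a score, and likes those whose score exceeds a personal threshold. Then $k_0=1$. More generally, $k_0\le w$ if each side carries a partial order of width $w$, and liking someone implies liking everyone above them.
- *Non-transitive tastes.* Users belong to classes, and the classes are the vertices of an arbitrary tournament. Everyone likes their own class and the classes it points to. Again $k_0=1$.
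- *Clusters.* Let $C^G_\rho,C^B_\rho$ be the covering numbers, at Hamming radius $\rho$, of the vectors of received feedback, as in [1]. Replacing each vector by its center shows that $k_\rho\le\max(C^G_\rho,C^B_\rho)$.

In the first two examples the number of clusters can be $n$.

**Related work.** We know of no guarantee in this protocol later than [1]. Much subsequent work on reciprocal recommendation optimizes exposure given estimated preferences [3, 4]. The analysis of [2] concerns one-sided recommendation under biclustering.

The ladder with one couple per label is the nuts-and-bolts problem [6, 7], and our use of matches as pivots comes from its quicksort solution. Goswami and Jacob [8] remove the promise of a matching. Mande, Sanyal and Zamaraev [9] show that learning a hidden matching takes $\Theta(n^2)$ edge queries, while a half graph takes $\Theta(n\log n)$ with randomization. The fast algorithms in these works rely on a total order, and may query a single item $n$ times. We have no order, and a pivot user answers only a few questions.

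Several tools are borrowed:

- Bounding the number of exceptional branches is the idea behind searching with lies [10].
- Lemma 1 uses the counting method of [11].
- The types in Lemma 5 come from regularity lemmas for bounded VC dimension [12].
- Lemma 2 is standard spectral completion [13].
- Our price updates are a version of proportional allocation [14].
- Theorem 1 uses the usual argument for same-cluster queries, as in [15].

### 4.1 An Efficient Algorithm

Our matchmaker is called SPARK (Sorting on Pivots And Running Knockouts). Its core is a procedure that reconstructs the matches with small *relative* error, even when they are sparse.

The procedure runs quicksort with matches as pivots. Bounded fidelity limits how often the two members of a match can disagree about the pivots. This argument fails only when the boy of one random match is often matched with the girl of another. In that case there is a nearly complete block of matches, which a knockout tournament locates.

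Fix $\epsilon\le1/100$ and $k\le\ell$. Put $\Lambda=\ell/\epsilon$ and

$$L=200k^2\ell,\qquad \delta=\frac1{10L^2},\qquad t=2000\ell^2,\qquad \eta=\frac1{20t},\qquad r=\frac{24\ell}{\delta\eta},$$
$$K=(r+1)^{80k},\qquad \beta=\frac{\delta}{4K^2},\qquad s=\frac{8t}{\beta},\qquad s_0=1+r+2s,\qquad H=\frac{48\ell}{\beta}.$$

Each of these, and its reciprocal, is at most $\Lambda^{O(k)}$.

**Procedure Reconstruct$(W,k,q)$.** Maintain a list of rectangles, a set $X$ of *retired* users, and sets of girls $G_1,G_2,G_4,\dots$. Initially $G_1=W\cap G$ and the rest are empty.

For each *level* $\lambda=1,2,4,\dots,2^\ell$, make $H$ *passes*. A pass grows a tree of rectangles from the root
$$\big((W\cap B)\setminus X\big)\times\big(G_\lambda\setminus(X\cup G_{2\lambda})\big).$$
A match in the root is *open* if it lies in no listed rectangle. All updates take effect at the end of the pass. At each nonempty node $A\times A'$, do the following.

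1. *Sample.* Test $8s_0\min(|A|,|A'|)$ independent uniform pairs. If fewer than $s_0$ draws are open matches, leave the node. Otherwise use the first $s_0$, in order, as a *pivot*, $r$ *reference* matches, $s$ matches whose boys are kept, and $s$ matches whose girls are kept.

2. *Classify.* The *type* of a user is the set of reference users with whom they are matched. Find the types of the kept users. If a type occurs at least $t$ times among them, its first $t$ occurrences are its *witnesses*.

3. *Knock out.* For each boy type and girl type that both have witnesses, run a knockout. Its entrants are the users of the node who like all $t$ witnesses from the other side. It has $20\ell$ stages.
   - If the survivors form a thin rectangle before a stage, retire its shorter side and stop.
   - In a stage, each survivor is shown to one survivor from the other side, and is eliminated if disliked. Judges are assigned cyclically from a uniform offset, drawn independently for the two sides.
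   - Let $A_*\times A'_*$ survive all stages. If $|A_*|\le\lambda$, list the rectangle $A_*\times A'$. Otherwise add $A_*'$ to $G_{2\lambda}$.

4. *Split.* Ask every boy of $A$ about the pivot girl, and every girl of $A'$ about the pivot boy. The answers cut the node into four children, of kinds $(+,+)$, $(-,-)$, $(+,-)$ and $(-,+)$. The last two are *discordant*. Visit the children that have depth less than $L$ and at most $2k$ discordant steps on their path from the root.

Finally, retire the shorter side of every thin listed rectangle. Estimate the matches in every other listed rectangle by Lemma 2, at the accuracy specified in Appendix B.2. Return $X$ and the union $\widehat{\mathcal M}$ of the estimates, restricted to $W\setminus X$.

**Theorem 2.** *There is an absolute constant $c_0$ for which the following holds with $P=\Lambda^{c_0k^2}$. Suppose $k_\rho\le k$ and $Pq\le n$. With probability $1-O(n^{-5})$, Reconstruct uses at most $Pq$ sweeps, and*
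$$|X|\le Pn/q,\qquad \big|\widehat{\mathcal M}\,\triangle\,\mathcal M[W\setminus X]\big|\le\epsilon|\mathcal M[W]|+P(1+\rho)n .$$

Knowing most matches is not enough. They may be concentrated on a few users, who cannot log in often enough to uncover them. SPARK therefore calls Reconstruct on subsets selected by prices.

For a vector $x$ indexed by pairs, let $x(u)$ be its sum over the pairs containing $u$, and let $\|x\|$ be its $\ell_1$ norm. Set $\tau=(1-3\epsilon)T/n$. A *plan* is a vector $y\in[0,1]^{B\times G}$ with $y(u)\le\tau$ for all $u$. Put

$$h=\lceil2\ell/\epsilon^2\rceil,\qquad I=1+\Big\lceil\frac{2h}{\epsilon}\ln\frac{hn}{\epsilon}\Big\rceil,\qquad w(z)=\min\{1,e^{\epsilon(h-z)}\},\qquad \Sigma=\Big\lfloor\frac{\epsilon T}{4n\ell}\Big\rfloor .$$

**Phase I (pricing).** Give each guess $k=1,\dots,\ell$ at most $\Sigma/(2\ell)$ sweeps, and set $q=\lfloor\Sigma/(2\ell I(2h+1)^2P)\rfloor$. Skip the guess if $q=0$. Otherwise start from $W=V$ and prices $p_u=0$, and repeat the following $I$ times.

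1. For all $i,j\in\{0,\dots,2h\}$, call Reconstruct on the boys of price $i$ and the girls of price $j$ in $W$. Then remove all retired users from $W$.
2. Put $\hat x_{bg}=w(p_b+p_g)$ on the estimated matches that remain in $W$, and $0$ elsewhere. Record the plan $y_{bg}=\hat x_{bg}\min\{1,\tau/\hat x(b),\tau/\hat x(g)\}$.
3. Add $\Delta_u$ to $p_u$. Here $\Delta_u=1$ if $\hat x(u)>\tau$; $\Delta_u=-1$ if $\hat x(u)<\tau$ and $p_u>0$; and $\Delta_u=0$ otherwise.

**Phase II (validation).** For each nonzero recorded plan $y$, test $\lceil6\ell/\epsilon^2\rceil$ pairs drawn from $y/\|y\|$. Let $\hat\phi$ be the fraction that are matches. Select the plan that maximizes $(\hat\phi-\epsilon)\|y\|$.

**Phase III (matching).** Choose each pair independently with the probability given by the selected plan. As users log in, show them their chosen partners.

Any unspecified recommendation is arbitrary.

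**Theorem 3.** *There is an absolute constant $c$ for which the following holds. For every $\sigma$, $T\le n^2$ and $\epsilon\in(0,1)$, SPARK with accuracy $\epsilon/100$ runs in polynomial time, and w.h.p.*
$$M_T(\mathrm{SPARK})\ \ge\ (1-\epsilon)M_T^*-\min_{\rho\ge0}\ n(1+\rho)\Big(\frac{\log_2 n}{\epsilon}\Big)^{c\,k_\rho^2}.$$

The algorithm is given neither $\rho$ nor $k_\rho$. On the ladder market it uncovers $(1-o(1))T$ matches once $T\ge n\log^{O(1)}n$, in contrast with Theorem 1.

Call a family of Boolean matrices a *preference model* if it contains a nonzero matrix and is closed under permuting, deleting and duplicating rows and columns. For instance, any nontrivial rule that decides likes from a hidden taste of the viewer and a hidden trait of the person viewed defines such a model.

**Corollary 1 (dichotomy).** *Let the boys' like matrix range over a preference model $\mathcal H_B$, and the girls' over a preference model $\mathcal H_G$.*

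1. *If the identity matrices in $\mathcal H_B\cup\mathcal H_G$ have bounded size, then for every instance and horizon, SPARK achieves w.h.p. $M_T\ge(1-1/\log n)M_T^*-n\log^{O(1)}n$.*
2. *Otherwise, whenever $n\log^2n\le T=o(n^{3/2})$, every matchmaker has an instance with $\mathbb EM_T^*=(1-o(1))T$ and $\mathbb EM_T=o(T)$.*

Thus no pair of models has a learning cost such as $n^{1.2}$ or $n^{4/3}$. Our last result concerns the dependence on the parameters.

**Theorem 4.** *Let $m$ be a sufficiently large power of two that divides $n$, and let $T=nm/4$. There is a distribution over profiles, all with $k_0\le4\log_2m$ and $k_m=1$, under which $\mathbb EM_T^*\ge0.9T$ and every matchmaker has $\mathbb EM_T\le0.6T$.*

**Remark 1.** For $\epsilon\le1/4$, Theorem 4 shows that the additive term must be $\Omega(n\rho)$ at fidelity one, and $n2^{\Omega(k)}$ at radius zero for $k=O(\log n)$. So Theorem 3 is optimal up to polylogarithmic factors for fixed fidelity, and exponential dependence on $k$ is unavoidable. The bound of [1] is polynomial in the number of clusters, so it can be better than ours when the fidelity is large.

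## 5 Conclusions and Open Problems

Separate feedback from the two sides lets a matchmaker sort its way to sparse matches. For hereditary models chosen independently for the two sides, we have determined exactly when this gives near-linear cost. Three questions remain.

i. Can the gap between $2^{\Omega(k)}$ and $(\log n)^{O(k^2)}$ logins per user be closed?

ii. What is the classification when the two like matrices are constrained jointly? Theorem 3 still applies there, but we have no converse.

iii. Is there a practical version? Our constants are far too large for direct use.

## Appendix A. Ancillary Lemmas

### A.1 Fidelity bounds the VC dimension

**Lemma 1.** *If the fidelity is at most $k\ge1$, then the match neighborhoods of either side have VC dimension less than $80k$. Hence they have at most $(j+1)^{80k}$ traces on any $j$ users.*

*Proof.* Suppose the boys shatter $d=80k$ girls. Each boy defines a word in $\{\star,1,2\}^d$. The letter is $\star$ for a match, $1$ if he dislikes the girl, and $2$ otherwise. In the last case she dislikes him.

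For a family $\mathcal F$ of words, let $\mathrm{su}(\mathcal F)$ count the distinct sets of $\star$-positions. Say that $\mathcal F$ *realizes* $(J,a)$, where $a\in\{1,2\}^J$, if for each $J'\subseteq J$ some word equals $\star$ on $J'$ and $a$ on $J\setminus J'$. Let $\mathrm{re}(\mathcal F)$ count the realized pairs. We claim that
$$\mathrm{re}(\mathcal F)\ge\sqrt{(2/3)^d\,\mathrm{su}(\mathcal F)}.$$

This is clear for $d=0$. For the inductive step, split $\mathcal F$ by its last letter and delete that letter, obtaining $\mathcal F_\star,\mathcal F_1,\mathcal F_2$. Then $\mathrm{su}(\mathcal F)=\mathrm{su}(\mathcal F_\star)+\mathrm{su}(\mathcal F_1\cup\mathcal F_2)$. If one summand is at least $\frac23\mathrm{su}(\mathcal F)$, apply induction to it.

Otherwise $\mathcal F_\star$ and some $\mathcal F_i$ both have $\mathrm{su}$ at least $\mathrm{su}(\mathcal F)/6$. A pair realized by either is realized by $\mathcal F$. A pair realized by both also extends to the last coordinate, with letter $i$. Hence
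$$\mathrm{re}(\mathcal F)\ge\mathrm{re}(\mathcal F_\star)+\mathrm{re}(\mathcal F_i)\ge2\sqrt{(2/3)^{d-1}\mathrm{su}(\mathcal F)/6},$$
which proves the claim.

A realized pair with $|J|>2k$ has $k+1$ equal letters. Taking singletons for $J'$ would then give $k+1$ faithful matches. Therefore
$$(4/3)^{40k}\le\sum_{i\le2k}\binom di2^i\le(80e)^{2k}.$$
This is false, since $(4/3)^{40}>99000$ and $(80e)^2<48000$. The other side is symmetric, and the trace bound is the Sauer–Shelah lemma. ∎

### A.2 Completing a rectangle

**Lemma 2.** *Let $k_\rho\le k$ and $\xi\in(0,1)$. With probability $1-O(n^{-10})$, the matches in a non-thin $a\times a'$ rectangle can be estimated in $q(\ell/\xi)^{O(k)}$ sweeps, with at most $\xi aa'+72\rho(a+a')$ errors.*

*Proof.* Let $\mathbf M$ be the 0/1 match matrix of the rectangle. Let $\mathbf M^0$ be that of a profile of fidelity at most $k$ within radius $\rho$. They differ in at most $\rho(a+a')$ entries.

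Put $\xi'=\xi/200$ and $r'=\lceil3\ell/\xi'\rceil$. By a union bound over pairs of rows, there are $r'$ columns such that any two rows of $\mathbf M^0$ that agree on them differ in at most $\xi'a'$ entries. Choose one row for each trace. By Lemma 1, this gives a matrix $\mathbf M'$ of rank at most $K'=(r'+1)^{80k}$ with
$$\|\mathbf M-\mathbf M'\|_F^2\le\xi'aa'+\rho(a+a').$$

Let $\kappa^2=\xi/(128K')$, $J=\lceil48\ell/\kappa^2\rceil$ and $Q=J\max(a,a')$. Test $Q$ independent uniform pairs $(b,g)$, and let $\mathbf Y$ be the average of the matrices $aa'\mathbf M_{bg}\mathbf e_b\mathbf e_g^\top$. By a Chernoff bound, no user is asked more than $2Jq$ questions, except with probability $O(n^{-10})$.

We use the matrix Bernstein inequality [16, Theorem 1.6]. For independent centered $a\times a'$ matrices $\mathbf S_i$ of operator norm at most $R$,
$$\Pr\Big[\big\|\textstyle\sum_i\mathbf S_i\big\|_{\rm op}\ge z\Big]\le(a+a')\exp\Big(-\dfrac{z^2}{2v+2Rz/3}\Big),$$
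where $v$ is the larger of the operator norms of $\sum\mathbb E\mathbf S_i\mathbf S_i^\top$ and $\sum\mathbb E\mathbf S_i^\top\mathbf S_i$. For $\mathbf Y-\mathbf M$ we have $R\le2aa'/Q$ and $v\le aa'/J$. So $\|\mathbf Y-\mathbf M\|_{\rm op}\le\kappa\sqrt{aa'}$, except with probability $2ne^{-\kappa^2J/4}=O(n^{-10})$.

Let $\mathbf Z$ be a best rank-$K'$ approximation of $\mathbf Y$, and let $\mathbf D=\mathbf Z-\mathbf M'$. Optimality of $\mathbf Z$ gives $\|\mathbf D\|_F^2\le2\langle\mathbf D,\mathbf Y-\mathbf M'\rangle$. Since $\mathbf D$ has rank at most $2K'$, it follows that
$$\|\mathbf Z-\mathbf M\|_F\le2\sqrt{2K'}\,\|\mathbf Y-\mathbf M\|_{\rm op}+3\|\mathbf M-\mathbf M'\|_F .$$
Rounding $\mathbf Z$ at $1/2$ makes at most $4\|\mathbf Z-\mathbf M\|_F^2\le64K'\kappa^2aa'+72\|\mathbf M-\mathbf M'\|_F^2$ errors. This is within the stated bound. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 1

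Put $\theta=T/n$. We have $\mathbb EM=n^2/C=(1-o(1))T$. The variables $\deg u$ and $N_u$ are independent, have variances at most $\theta$, and satisfy $\mathbb E\deg u\le\mathbb EN_u$. So (1) gives $\mathbb EM_T^*\ge\mathbb EM-2n\sqrt{2\theta}=(1-o(1))T$.

For the upper bound, tell the matchmaker after each of its $2T$ recommendations whether the two labels are equal. In both settings of the theorem, this determines its feedback.

Call a user *fresh* if they have appeared in fewer than $C/2$ recommendations, all with unequal labels. Given the history and all other labels, a fresh user's label is uniform on at least $C/2$ values. A recommendation involving a fresh user therefore finds equal labels with probability at most $2/C$.

In expectation, at most $8T/C$ users stop being fresh in this way. At most $8T/C$ more do so by appearing $C/2$ times. The boy of an uncovered match is not fresh, and all boys have at most $2\theta$ logins except with probability $n^{-\omega(1)}$. Hence $\mathbb EM_T\le32\theta T/C+o(1)=O(T^3/n^3)$. ∎

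### B.2 Proof of Theorem 2

Fix $\sigma^0$ of fidelity at most $k$ within radius $\rho$. Call a pair *dirty* if either of its opinions differs between $\sigma$ and $\sigma^0$. Put
$$\gamma=\frac{\delta}{80r},\qquad D=L^{2k+1},\qquad u_0=\frac{20nD(1+\rho)}{\gamma}.$$
Given a user, a node containing them is determined by its depth and the positions of its discordant steps. So each user lies in at most $D$ nodes of a pass.

Fix a pass and condition on the past. Let $U$ be the set of open matches. For a node $v=A\times A'$, let $U_v=U\cap v$ and $|v|=|A|+|A'|$. Let $\nu$ be uniform on $U_v$, with marginals $\nu_B$ and $\nu_G$. We call $v$

- *starved* if $|U_v|<(1+\rho)|v|/\gamma$;
- *tangled* if it is not starved and $(\nu_B\times\nu_G)(\mathcal M)\ge\delta$;
- *free* otherwise.

The algorithm does not need to recognize these cases.

At a node that is not starved, each draw is an open match with probability at least $1/\min(|A|,|A'|)$. So Step 1 fails with probability at most $e^{-s_0}$. Given success, the samples are independent with law $\nu$. Such a node also satisfies

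$$\nu(\text{dirty})\le\gamma,\qquad(\nu_B\times\nu_G)(\text{dirty})\le\gamma.\tag{2}$$

The first bound holds because $v$ has at most $\rho|v|$ dirty pairs. For the second, note that $\nu_B(b)\le|A'|/|U_v|$ for every $b$. Each girl receives at most $\rho$ changed opinions, so these pairs have product mass at most $\rho|A'|/|U_v|$. Changed opinions received by boys contribute at most $\rho|A|/|U_v|$.

**Lemma 3.** *At a free node, two independent $\nu$-samples fall in the same child of an independent random pivot with probability at most $1-1/(40k^2)$.*

*Proof.* Let $\alpha=1/(20k^2)$. For a pivot $f$, let $\pi(f)$ be the $\nu_B$-mass of the boys who like its girl.

Suppose that $\{\pi\le\alpha\}$ has $\nu$-mass at least $1/4$. Draw $k+1$ independent matches $(b_i,g_i)$ from $\nu$ conditioned on this set. By (2), each pair $(b_i,g_j)$ is dirty with probability at most $16\gamma$. For $i\ne j$, boy $b_i$ likes $g_j$ with probability at most $4\alpha$. We have
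$$(k+1)^2(4\alpha+16\delta+16\gamma)<1,$$
so some outcome avoids all these events. That outcome is a faithful set of size $k+1$ for $\sigma^0$, a contradiction.

Suppose next that $\{\pi\ge1-\alpha\}$ has mass at least $1/4$, and draw from it in the same way. For $i\neq j$, girl $g_j$ can like $b_i$ only if he dislikes her or they match. This has probability at most $4\alpha+16\delta$. The same union bound again gives a faithful set of size $k+1$.

So $\alpha<\pi(f)<1-\alpha$ with probability at least $1/2$. In that case the two sampled boys answer differently with probability at least $2\alpha(1-\alpha)\ge\alpha$. ∎

**Lemma 4.** *Suppose $|U|>u_0$, and draw $e$ uniformly from $U$. With probability at least $1/2$, the first non-free node on the path of $e$ is tangled and is visited by the algorithm.*

*Proof.* Extend the tree for the analysis, so that every node with an open match has a uniform pivot and four children. Let $v_0,v_1,\dots$ be the nodes containing $e$, and let $f_j=(b_j,g_j)$ be their pivots. Let $\zeta$ be the index of the first non-free node. Given $f_0,v_1,\dots,f_{j-1},v_j$, the matches $e$ and $f_j$ are independent and uniform on $U_{v_j}$. We bound four bad events.

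*(a) The path is too long.* By Lemma 3, $\mathbb E\big[|U_{v_j}|\mathbf 1_{\zeta\ge j}\big]$ shrinks by a factor $1-1/(40k^2)$ at each step. Thus $\Pr[\zeta\ge L]\le n^2e^{-5\ell}$.

*(b) The pivots interfere.* For $i<j$, replacing $f_j$ by $e=(b,g)$ gives
$$\Pr[j<\zeta,\ (b_j,g_i)\in\mathcal M]=\Pr[j<\zeta,\ (b,g_i)\in\mathcal M]\le\Pr[i<\zeta,\ (b,g_i)\in\mathcal M]\le\delta .$$
The same holds for $(b_i,g_j)$. By (2), the same argument bounds the probability that either pair is dirty by $\gamma$, and (2) also covers the pairs $(b_i,g_i)$. Hence, outside an event of probability $L^2(\delta+\gamma)\le1/5$, for all $i,j<\min(\zeta,L)$ the pair $(b_i,g_j)$ is not dirty, and is not a match unless $i=j$.

Assume this, and consider two steps $i<j$ of kind $(+,-)$. Since $f_j$ lies in $v_{i+1}$, boy $b_j$ likes $g_i$, and girl $g_j$ dislikes $b_i$. Since $(b_j,g_i)$ is not a match, $g_i$ also dislikes $b_j$. So the pivots of all $(+,-)$ steps form a faithful set for $\sigma^0$, and there are at most $k$ of them. Symmetrically, there are at most $k$ steps of kind $(-,+)$.

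*(c) Step 1 fails at a free node among the first $L$.* This has probability at most $Le^{-s_0}$. Outside (a), (b) and (c), the node $v_\zeta$ is visited.

*(d) The match $e$ lies in a visited starved node.* These nodes contain at most $2nD(1+\rho)/\gamma\le|U|/10$ open matches.

The four probabilities sum to less than $1/2$. ∎

Say that a pass *closes* an open match if it is no longer open, at the current level, after the pass.

**Lemma 5.** *The knockouts of a visited tangled node $v$ close at least $\beta|U_v|/2$ matches of $U_v$ in expectation.*

*Proof.* We first find a large, nearly complete pair of types. Put $\eta_0=\delta\eta/2$. With probability at least $1-2n^2e^{-\eta_0r}\geq1-2n^{-10}$, any two boys of the same type have match neighborhoods that differ in $\nu_G$-mass at most $\eta_0$, and symmetrically for girls. Assume this holds.

Draw $(b,g)$ from $\nu_B\times\nu_G$, and let $\phi$ be the conditional probability of a match given the two types. Resample $b$, and then $g$, within their types. The match indicator changes with probability at most $2\eta_0$, so $\mathbb E[\phi(1-\phi)]\le\eta_0$. Therefore $\mathbb E[\phi\mathbf 1_{\phi<1-\eta}]\le\delta/2$. Since $\mathbb E\phi\ge\delta$, we obtain $\Pr[\phi\ge1-\eta]\ge\delta/2$.

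Call a user *irregular* if they form a dirty pair with a reference user. By (2) and Markov's inequality, with probability at least $9/10$ the irregular boys and girls have total mass at most $20r\gamma=\delta/4$. By Lemma 1, the other users have at most $K$ types per side. So there are types $R\subseteq A$ and $R'\subseteq A'$ with
$$\phi\ge1-\eta,\qquad\nu_B(R)\,\nu_G(R')\ge\frac{\delta}{4K^2}=\beta .$$
Both have witnesses except with probability $2e^{-t}$. All the events so far, including success in Step 1, hold together with probability at least $4/5$. Given them, the witnesses are independent samples from $\mu=\nu_B(\cdot\mid R)$ and $\mu'=\nu_G(\cdot\mid R')$.

Now follow the knockout of $(R,R')$. The expected $\mu$-mass of boys who do not enter is at most $t\eta=1/20$. Except with probability $ne^{-t/(400\ell)}\le n^{-6}$, every entering girl dislikes a set of boys of $\mu$-mass at most $1/(400\ell)$. Each boy's judge is uniform among the surviving girls. So the stages remove expected $\mu$-mass at most $20\ell/(400\ell)=1/20$. The same bounds hold for $\mu'$. If $A_*\times A_*'$ denotes the survivors when the knockout ends, then
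$$\mathbb E\min\{\mu(A_*),\mu'(A_*')\}\ge3/4 .$$

However the knockout ends, it closes either all matches of $U_v$ with a boy in $A_*$, or all those with a girl in $A_*'$. The expected fraction closed is therefore at least $\frac45\cdot\frac34\beta\ge\beta/2$. ∎

We now finish the proof. Put $m=|\mathcal M[W]|$ and $P_1=(\ell+1)HDs^2$. Every user belongs to the node of at most $P_1$ knockouts, and hence to at most $P_1$ listed rectangles. We take $c_0$ large enough that $P$ dominates every $\Lambda^{O(k^2)}$ factor below. In particular $P_1\le n$.

*Missed matches.* The first non-free nodes of different paths are equal or disjoint. Whether a node is such a node, and whether it is visited, does not depend on its own randomness. By Lemmas 4 and 5, a pass with $|U|>u_0$ thus closes at least $\beta|U|/4$ matches in expectation.

The set $U$ only shrinks within a level. So the level ends with $|U|>u_0$ with probability at most $n^2(1-\beta/4)^H\le n^{-10}$. No girl is promoted from the level $2^\ell\ge n$. An unlisted match in $W\setminus X$ is therefore open at the end of its girl's last level. There are at most $(\ell+1)u_0$ such matches.

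*Listed area.* Consider a knockout at a node containing $m_v$ matches, open or not. Suppose the area of the survivors exceeds $2m_v$. Let $a$ be the fraction of surviving pairs in which the girl dislikes the boy, and $a'$ the fraction in which the boy dislikes the girl. Then $a+a'\ge1/2$. The two offsets are independent, so a stage multiplies the expected area by $(1-a)(1-a')\le9/16$.

A knockout thus completes all stages with area above $2m_v$ with probability at most $n^2(9/16)^{20\ell}\le n^{-14}$. Excluding these events and summing over the promotions from level $\lambda$ gives
$$\lambda|G_{2\lambda}|\le\sum|A_*||A_*'|\le2P_1m .$$
Hence $\lambda|G_\lambda|\le4P_1m+n$ at every level. A rectangle listed at level $\lambda$ has at most $\lambda$ boys, and its girls lie in $G_\lambda$. So the total listed area is at most $P_2(m+n)$, where $P_2=4(\ell+1)P_1^2=\Lambda^{O(k)}$.

*Errors.* We apply Lemma 2 with $\xi=\epsilon/P_2$. Thin listed rectangles contain no pair from $W\setminus X$. The number of errors is therefore at most
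$$\epsilon(m+n)+144\rho nP_1+(\ell+1)u_0\le\epsilon m+P(1+\rho)n .$$

*Retired users.* A knockout at $v$, or the rectangle it lists, retires at most $|v|/q$ users. Thus $|X|\le2nP_1/q$.

*Sweeps.* Process the nodes of equal depth in parallel. At one node, Step 1 asks each user at most $16s_0$ questions, except with probability $2ne^{-s_0}$. Step 2 asks each user at most $s+r$, and Step 4 asks one. A knockout asks $t$ questions at entry and at most $q$ per stage. All passes together take $q\Lambda^{O(k)}$ sweeps, and the completions take $P_1q(\ell/\xi)^{O(k)}=q\Lambda^{O(k^2)}$.

There are $O(n^2)$ nodes, knockouts and rectangles, so the total failure probability is $O(n^{-5})$. ∎

### B.3 Proof of Theorem 3

We use accuracy $\epsilon\le1/100$ and prove a factor $1-58\epsilon$; rescaling gives the theorem. Fix a minimizing $\rho$, and let $k=k_\rho$.

Since $M_T^*\le T\le n^2$, we may assume that $k\le\ell$ and $T\ge n\Lambda^{c_1k^2}$ for a large constant $c_1$. Then the guess $k$ has $q\ge\max\{1,\tau/\Lambda^{O(k^2)}\}$, and Phase II takes at most $\Sigma/2$ sweeps. So Phases I and II end within $\epsilon T$ rounds. W.h.p., all calls to Reconstruct under the guess $k$ satisfy Theorem 2, and we assume so. Every guess that is not skipped has $P\le n$, so the running time is polynomial.

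Let $\mathrm{OPT}(W)$ be the largest norm of a plan supported on $\mathcal M[W]$. Removing one user lowers it by at most $\tau$. At most $I(2h+1)^2Pn/q$ users are ever removed. Hence at all times

$$\mathrm{OPT}(W)\ge\mathrm{OPT}(V)-n\Lambda^{O(k^2)}.\tag{3}$$

We have $w(z)\le n^{-2}$ for $z\ge(1+\epsilon)h$. A price this high is never raised, so prices stay in $\{0,\dots,2h\}$.

*One iteration.* Let $W$ and $W'$ be the user sets before and after the removals. For $e=(b,g)$, write $p_e=p_b+p_g$. Put $x_e=w(p_e)$ on $\mathcal M[W]$, and let $x'$ be the restriction of $x$ to $W'$. Set
$$Z=(2h+1)^2P(1+\rho)n/\epsilon,\qquad S=\|x\|+Z .$$
Summing Theorem 2 over the pairs of prices gives $\|\hat x-x'\|\le\epsilon S$. Define
$$\Gamma=\sum_{u\in W'}\Delta_u(\hat x(u)-\tau)\ge0,\qquad\Xi=\Gamma+\|x\|-\|x'\| .$$
Call the iteration *good* if $\Xi\le14\epsilon S$.

*Some iteration is good.* Let $F(z)=\int_z^\infty w$. For $z\ge0$ and $|a|\le2$,
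$$w(z)\le F(z)\le2h\,w(z),\qquad F(z+a)\le F(z)-a\,w(z)+5\epsilon w(z).$$
The last bound holds because $\ln w$ is $\epsilon$-Lipschitz. Consider the potential
$$\Phi=\tau\sum_{u\in W}p_u+\sum_{e\in\mathcal M[W]}F(p_e).$$
Let $\Phi^\circ\le\Phi$ be the same expression with the first sum restricted to $W'$. Removing users and updating prices gives
$$\Phi_{\rm new}\le\Phi^\circ-(\|x\|-\|x'\|)+\sum_{u\in W'}\Delta_u(\tau-x'(u))+5\epsilon\|x\|\le\Phi^\circ-\Xi+7\epsilon S .$$

If the iteration is not good, then $\Phi_{\rm new}\le\Phi^\circ-\Xi/2$. Moreover,
$$\tau\,|\{u\in W':p_u>0\}|\le2\|\hat x\|+\Gamma\le3S+\Xi,$$
so $\Phi^\circ\le2h(4S+\Xi)\le h\Xi/\epsilon$. Such an iteration therefore multiplies $\Phi$ by at most $1-\epsilon/(2h)$. It also requires $\Phi\ge\Xi/2>7\epsilon n$.

Initially $\Phi\le2hn^2$. After $I-1$ iterations that are not good, we would have $\Phi\le2\epsilon n$. So one of the $I$ iterations is good.

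*A good iteration records a nearly optimal plan.* Its plan $y$ satisfies $\|y-\hat x\|\le\sum_u(\hat x(u)-\tau)^+\le\Gamma$. Hence $\|y-x\|\le15\epsilon S$. Writing $y(\mathcal M)$ for the weight of $y$ on matches, we get

$$y(\mathcal M)-2\epsilon\|y\|\ge\|x\|-20\epsilon S.\tag{4}$$

To compare with the optimum, note that
$$\tau\sum_{u\in W'}p_u\le\sum_ep_ex'_e+2h(\Gamma+2\epsilon S)\le\sum_ep_ex_e'+32h\epsilon S .$$
Let $x^*$ be any plan supported on $\mathcal M[W']$. We have $hx_e^*\le p_ex_e^*+(h-p_e)^+$, and $x'_e=1$ whenever $p_e\le h$. Summing over $\mathcal M[W']$ gives
$$h\|x^*\|\le\sum_e\max(h,p_e)\,x_e'+32h\epsilon S\le(1+\epsilon)h\|x\|+4h+32h\epsilon S .$$
The last step uses that $p_e\le4h$, and that the pairs with $p_e>(1+\epsilon)h$ have total weight at most $1$. Thus $\mathrm{OPT}(W')\le\|x\|+33\epsilon S+4$. Together with (3) and (4), this yields

$$y(\mathcal M)-2\epsilon\|y\|\ge(1-53\epsilon)\,\mathrm{OPT}(V)-n(1+\rho)\Lambda^{O(k^2)}.\tag{5}$$

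*Validation and matching.* By Hoeffding's inequality, w.h.p. every estimate $\hat\phi$ in Phase II is accurate to within $\epsilon$. The weight of the selected plan on matches is then at least the left side of (5).

Since $T/n\ge\Lambda^{c_1}$, Chernoff bounds give the following w.h.p.

- Each user has at most $(1+\epsilon)\tau\le(1-2\epsilon)T/n$ chosen partners.
- Each user logs in at least $(1-2\epsilon)T/n$ times in Phase III, so every chosen match is uncovered.
- The number of chosen matches is at least $1-\epsilon$ times its mean, minus $O(\ell/\epsilon)$.
- Every $N_u$ is at most $(1+\epsilon)T/n$.

By the last item, scaling the omniscient solution by $(1-3\epsilon)/(1+\epsilon)$ gives a plan. So $\mathrm{OPT}(V)\ge(1-4\epsilon)M_T^*$. Combining these facts with (5) proves the theorem. ∎

### B.4 Proof of Corollary 1

A faithful set of size $k$ gives a $k\times k$ identity submatrix in one of the two like matrices. So in case 1 the fidelity is bounded, and Theorem 3 applies with $\rho=0$ and $\epsilon=1/\log n$.

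In case 2, suppose by symmetry that $\mathcal H_B$ contains all identity matrices. By deleting and duplicating rows and columns, it contains every boys' matrix of the blind market. Likewise, $\mathcal H_G$ contains the all-ones matrix. Theorem 1 gives $\mathbb E[(T-M_T^*)+M_T]=o(T)$, so some choice of labels satisfies the same bound. Both terms are nonnegative, which proves the claim. ∎

### B.5 Proof of Theorem 4

Divide the users into $n/m$ ordered tiers, each with $m$ boys and $m$ girls. Everyone likes all higher tiers and dislikes all lower tiers. Within each tier, draw opinions by independent fair coins, conditioned on two events:

- every user has between $0.99m/4$ and $1.01m/4$ matches;
- there is no faithful set larger than $k=4\log_2m$.

Before conditioning, the second event fails with probability at most $2m^{2(k+1)}2^{-k(k+1)}=o(1)$. By a Chernoff bound, the first also fails with probability $o(1)$. For large $m$, both hold with probability at least $1/2$.

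Matches occur only within tiers, and two matches from different tiers are never faithful. Thus $k_0\le k$. Turning all within-tier opinions into likes gives fidelity one, so $k_m=1$.

Each $N_u$ has mean $m/4$ and variance at most $m/4$. So (1) gives, for large $m$,
$$\mathbb EM_T^*\ge0.99T-2n\big(0.01m/4+\sqrt{m/4}\big)\ge0.9T .$$

Now fix a matchmaker and a tier. Let $Q$ count the distinct within-tier questions put to its boys, and let $Y$ count the positive answers. Fix all randomness outside this tier's opinions. Without the conditioning, $Y-Q/2$ is the final value of a martingale with at most $m^2$ increments of size $1/2$. Hence $\mathbb E|Y-Q/2|\le m/2$, and the conditioning at most doubles this.

Every uncovered match contributes to some $Y$, and the values of $Q$ sum to at most $T$. Therefore $\mathbb EM_T\le T/2+n\le0.6T$. ∎
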